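# Unboundedness in Multilevel Optimization with Few Variables per Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding whether an optimistic linear problem with $k$ levels is unbounded is known to be $\Sigma^p_{k-1}$-complete. We show that, for every fixed $k\ge 3$, this remains true when every level except the lowest has a single variable and there are no linking constraints. More generally, for every fixed $k$, we determine the complexity of deciding unboundedness under every choice of constant bounds on the numbers of variables of some of the levels, with the number of constraints unrestricted. The classification covers optimistic linear and mixed-binary problems, with and without linking constraints. The answer is governed by the lowest level of unrestricted dimension. Forbidding linking constraints lowers the complexity class in three cases, each time by one level of the polynomial hierarchy. Two of these cases come from a bilevel analogue of Meyer's theorem. It shows that unboundedness of optimistic mixed-integer bilevel problems without linking constraints is NP-complete, even with unbounded integer variables.

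**Keywords:** Computational Complexity, Unboundedness, Multilevel Optimization, Fixed Dimension

## 1 Introduction

A multilevel problem describes $k$ players who decide one after another, each anticipating the optimal reactions of those who follow. We number the levels from $1$, the last to move, to $k$, the leader. Level $l$ owns a vector $x_l\in\mathbb R^{n_l}$. It has a rational polyhedron $C^l$ and a rational cost vector $f_l$, both in the space of all variables $x=(x_1,\dots,x_k)$. Under the optimistic convention, its feasible set $F_l$ and its optimal set $S_l$ are defined by

$$
\begin{aligned}
F_1&=C^1,\qquad F_{l+1}=C^{l+1}\cap S_l,\\
S_l&=\{x\in F_l:\ f_l^\top x\le f_l^\top x' \text{ for all } x'\in F_l \text{ with } x'_h=x_h \text{ for all } h>l\}.
\end{aligned}\tag{1}
$$

The problem is *unbounded* if $\inf\{f_k^\top x:x\in F_k\}=-\infty$. A constraint of $C^l$ is *linking* if it involves a variable of a level below $l$. In a *mixed-binary* problem, level $l$ may also restrict some of its own variables to $\{0,1\}$, and these variables count towards $n_l$. In a *mixed-integer* problem, it may restrict them to $\mathbb Z$.

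For $k=2$, we use the customary notation

$$
\min_{x,y}\Big\{c^\top x+d^\top y:\ Ax+By\le a,\ \ y\in\arg\min_{\tilde y}\{f^\top\tilde y: Cx+D\tilde y\le b\}\Big\}.\tag{B}
$$

The high-point relaxation (HPR) of (B) keeps the constraints of both levels and drops the optimality of $y$.

### 1.1 Motivation

Rodrigues, Carvalho, Anjos and Sugishita [1] proved that deciding unboundedness of (B) is strongly NP-complete, even without linking constraints. Complementing work of Jeroslow [2], they also proved $\Sigma^p_{k-1}$-hardness for linear $k$-level problems and $\Sigma^p_k$-hardness for mixed-integer ones. These two reductions use linking constraints. Sugishita and Carvalho [3] removed them in the linear case, proved membership in $\Sigma^p_{k-1}$, and extended their analysis to mixed-binary problems. In [4], they examined how linking constraints affect feasibility and the existence of optimal solutions.

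The multilevel reductions in [1, 3] give the players a growing number of variables. The role of the dimension has been studied for bilevel problems. The optimistic linear problem is polynomially solvable when the follower has a fixed number of variables [5]; see [6, 7] for refinements. Comparing its optimal value with a threshold is NP-complete even with one leader variable [8]. For bilevel integer problems, the threshold question is $\Sigma^p_2$-complete, even without linking constraints and with one leader variable [9].

These results do not say which levels must be large for unboundedness of a $k$-level problem to be hard. They also leave open whether the extra level of hardness that [1] obtains from integrality survives without linking constraints.

### 1.2 Contributions

We answer both questions for optimistic linear and mixed-binary problems with a fixed number of levels. Theorem 1 gives the complexity for every choice of bounds on $n_1,\dots,n_k$. It has the following consequences, all without linking constraints.

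- For $k\ge3$, the linear problem is strongly $\Sigma^p_{k-1}$-complete when $n_2=\dots=n_k=1$. This strengthens the hardness theorems of [1] and [3].
- For $k\ge3$, the mixed-binary problem is strongly $\Sigma^p_k$-complete under the same restriction. For $k=2$, it is only NP-complete, even with general integer variables and in any dimension.
- A linear trilevel problem can be tested in polynomial time if its two followers have one variable each. If either follower is allowed a second variable, the test is NP-complete.

The linear bilevel entries of the classification are known or follow quickly from [1, 5, 8]. The upper bounds without dimension restrictions are essentially those of [3].

Several ingredients come from earlier work. Encoding a truth assignment in one continuous variable, to be decoded by a linear follower, is the idea of [8]. Our decoder iterates a tent map, as is common for piecewise linear networks [10]. Homogenising an instance is used in [1, 3], and turning feasibility into unboundedness with a free variable is used in [1]. The hardness caused by small followers is related to a result for pessimistic bilevel problems in [6].

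Section 2 states the classification and treats bilevel problems without linking constraints. Section 3 proves the remaining upper and lower bounds. Section 4 summarises the results and lists open questions.

## 2 Computational Complexity of Checking Unboundedness

### 2.1 Decision Problem

A *profile* is a vector $\nu=(\nu_1,\dots,\nu_k)$ with entries in $\{1,2,\dots\}\cup\{\infty\}$. Both $k$ and $\nu$ are fixed.

**Unbounded-KLP($\nu$):**
INSTANCE: An optimistic $k$-level problem with $n_l\le\nu_l$ for all $l$, and with any number of constraints.
QUESTION: Is the problem unbounded?

We consider four versions: the instances are linear or mixed-binary, and linking constraints are allowed or forbidden. Hardness is *strong* if it holds for integer data of polynomially bounded magnitude. When some entry of $\nu$ is infinite, we write

$$j=\min\{l:\nu_l=\infty\}.$$

**Theorem 1** *Fix $k\ge2$ and a profile $\nu$. If all entries of $\nu$ are finite, all four versions of Unbounded-KLP($\nu$) are in P. Otherwise, let*

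$$
q=\begin{cases}k-j&\text{for linear problems with } j\le2,\\ k-j+1&\text{for linear problems with } j\ge3,\text{ and for mixed-binary problems.}\end{cases}
$$

*(a) With linking constraints allowed, the problem is strongly $\Sigma^p_q$-complete if $q\ge1$, and is in P if $q=0$.*

*(b) With linking constraints forbidden, the same holds, except that $q$ must be replaced by $q-1$ in the following cases:*

- *(E1) linear problems with $k=2$, $\nu_1=\infty$ and $\nu_2=1$;*
- *(E2) linear problems with $j=3$ and $\nu_1=\nu_2=1$;*
- *(E3) mixed-binary problems with $k=2$ and $\nu_1=\infty$.*

The proof is assembled at the end of Section 3. We begin with (E1) and (E3).

### 2.2 Bilevel Case without Linking Constraints

Call a set $I$ of rows of $D$ a *dual support* if $|I|\le n_1$ and $-f$ is a non-negative combination of these rows. By duality and Carathéodory's theorem, a point $y$ with $Dy\le r$ satisfies

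$$
y\in\arg\min\{f^\top \tilde y:D\tilde y\le r\}\iff \text{all rows of some dual support are tight at } y.\tag{2}
$$

Hence the feasible set of (B) is a finite union of polyhedra $P_I$. Here $P_I$ consists of the points of the HPR at which the rows in the dual support $I$ are tight. Let $(\mathrm B_0)$ be the continuous problem (B) with $a=0$ and $b=0$. Its feasible set is the union of the corresponding rational cones.

Meyer [11] showed that a feasible rational mixed-integer program is unbounded exactly when its continuous relaxation is. The next theorem is a bilevel counterpart.

**Theorem 2** *Let $B=0$, and require any subset of the variables of (B), at either level, to be integer. The resulting problem is unbounded if and only if*

*(i) the HPR has a point satisfying the integrality requirements, and*

*(ii) $(\mathrm B_0)$ has a feasible point of negative objective value.*

*Proof* If there is no dual support, Farkas' lemma gives an integral vector $v$ with $Dv\le0$ and $f^\top v<0$. The follower then never has an optimal solution, with or without integrality, and both sides of the equivalence are false. We therefore assume that a dual support exists.

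Let $Y(r)$ and $Y_{\mathbb Z}(r)$ be the follower's optimal sets for the right-hand side $r$, without and with integrality. By Cook, Gerards, Schrijver and Tardos [12], there is a constant $\kappa$, depending only on $D$, with two properties.

- *Proximity.* If the mixed-integer follower is feasible for $r$, then $Y(r)$ and $Y_{\mathbb Z}(r)$ are non-empty, and every point of either set is within distance $\kappa$ of the other set.
- *Sensitivity.* If the continuous follower is feasible for $r$ and $r'$, then every point of $Y(r)$ is within distance $\kappa\|r-r'\|$ of $Y(r')$.

*Proof of only if.* Condition (i) is clear. Take feasible points whose objective values tend to $-\infty$, and replace each $y$ by a point of $Y(b-Cx)$ within distance $\kappa$. Since $B=0$, the new points are feasible for the continuous problem (B). The objective is thus unbounded on some $P_I$. An improving recession direction of $P_I$ satisfies (ii).

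*Proof of if.* Let $(x^0,y^0)$ be a point as in (i). Since the cones of $(\mathrm B_0)$ are rational, the point $(\Delta x,\Delta y)$ in (ii) can be chosen integral. For $t\in\mathbb N$, the decision $x^t=x^0+t\Delta x$ satisfies all requirements of the leader. The point $y^0+t\Delta y$ is feasible for the mixed-integer follower at $x^t$. Moreover, $t\Delta y\in Y(-tC\Delta x)$.

Sensitivity and proximity now give $y^t\in Y_{\mathbb Z}(b-Cx^t)$ with

$$\|y^t-t\Delta y\|\le\kappa(1+\|b-Cx^0\|).$$

The points $(x^t,y^t)$ are feasible, and their objective values are $t(c^\top\Delta x+d^\top\Delta y)+O(1)$, which tends to $-\infty$. □

**Corollary 3** *For optimistic bilevel problems without linking constraints, deciding unboundedness is*

*(a) strongly NP-complete in the mixed-integer case, and already for mixed-binary problems with one leader variable;*

*(b) in P in the linear case with one leader variable.*

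*Proof* (a) Condition (i) is mixed-integer feasibility, which is in NP [13]. Condition (ii) is certified by a dual support and checked by linear programming. For hardness, give the follower a zero objective and a 0-1 formulation of a 3-SAT instance, and let the leader minimise a free variable.

(b) Condition (i) is a linear system. By scaling, it suffices to test (ii) for $x\in\{-1,0,1\}$. For each such $x$ with $Ax\le0$, we solve the follower's problem and then minimise the leader's objective over its optimal face. □

## 3 Complexity Results in Multilevel Optimization

### 3.1 Inclusion in the Polynomial Hierarchy

A *linear formula* is a first-order formula over $\mathbb R$ whose atoms are linear inequalities with rational coefficients. A $\Sigma_p$ formula is prenex with at most $p$ alternating blocks of quantifiers, starting with $\exists$. A $\Pi_p$ formula is defined dually. We use three known facts.

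- **(F1)** For fixed $p\ge1$, the truth of linear $\Sigma_p$ sentences can be decided in $\Sigma^p_p$ (Sontag [14]).
- **(F2)** A single quantified variable in front of a quantifier-free linear formula can be eliminated in polynomial time (Ferrante and Rackoff [15]). Hence so can any fixed number of quantified variables.
- **(F3)** Consider a subset of $\mathbb R^n$ defined by a system of weak and strict linear inequalities with coefficients of size at most $\sigma$. Each coordinate projection of it is defined by such a system with coefficients of size polynomial in $n$ and $\sigma$ [3, Lemma 7].

A binary restriction is a quantifier-free linear formula. Thus (1) defines $F_l$ and $S_l$ by linear formulas, for both linear and mixed-binary problems. The following bound is obtained as in [3].

**Lemma 4** *For fixed $k$, there is a polynomial $\rho$ such that a linear or mixed-binary instance of size $L$ is unbounded if and only if*

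$$\exists x:\ x\in F_k\ \wedge\ f_k^\top x\le-2^{\rho(L)}.\tag{3}$$

*Proof* The set $F_{l+1}$ arises from $F_l$ and input inequalities by Boolean operations and one projection. One further projection gives the set of objective values. Before each projection, write the set in disjunctive normal form and apply (F3). The set of objective values is then a Boolean combination of half-lines whose endpoints have polynomial size. Choose $\rho$ so that $-2^{\rho(L)}$ lies below all these endpoints. □

**Theorem 5** *All four versions of Unbounded-KLP($\nu$) are in $\Sigma^p_{k-j+1}$. They are in P if all entries of $\nu$ are finite.*

*Proof* The formula for $F_j$ has a bounded number of quantified variables. By (F2), it can be made quantifier-free in polynomial time. By (1), a $\Pi_p$ formula for $F_l$ yields a $\Pi_{p+1}$ formula for $F_{l+1}$, with polynomial growth in size. Hence $F_k$ has a $\Pi_{k-j}$ formula, and (F1) applies to (3). If all entries of $\nu$ are finite, (F2) eliminates every variable of (3). □

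We next identify the cases in which one quantifier can be saved. Call a set *explicit* if it is a union of polyhedra whose descriptions can all be listed in polynomial time. The intersection of two explicit sets is explicit. By Fourier–Motzkin elimination, so is the projection of an explicit set that removes one coordinate. By (2), the optimal solutions of a linear program with a bounded number of variables, taken together with the parameters of its right-hand side, form an explicit set.

**Lemma 6** *For linear problems, $F_j$ is explicit if $j\le2$. It is also explicit in case (E2) without linking constraints.*

*Proof* For $j=1$, the set $F_1$ is a polyhedron. For $j=2$, the set $S_1$ is explicit by the preceding remark.

In case (E2), it suffices to show that $S_2$ is explicit. Write $z$ and $w$ for the variables of levels 1 and 2, and $p$ for all other variables. Let $P(p)\subseteq\mathbb R^2$ be defined by the constraints of levels 1 and 2. For a linear function $\varphi$ of $(w,z)$, let $O(\varphi)$ be the set of triples $(p,w,z)$ such that $(w,z)$ minimises $\varphi$ over $P(p)$. The sets $O(\varphi)$ and $F_2$ are explicit. Let $\varphi=c_1w+c_2z$ be the objective of level 2.

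If level 1 is indifferent to $z$, then $S_2=O(\varphi)$. Otherwise, after a change of sign, level 1 minimises $z$. We may assume that some constraint bounds $z$ from below, since otherwise $S_2=\emptyset$. The constraints of level 2 do not involve $z$. For fixed $p$, the set $F_2$ is therefore the graph of a convex piecewise linear function $\zeta_p$, defined on the projection $J(p)$ of $P(p)$ onto the $w$-axis.

If $c_2\ge0$, then $\varphi$ has the same infimum on this graph as on $P(p)$. Hence $S_2=F_2\cap O(\varphi)$.

If $c_2<0$, then $h(w)=c_1w+c_2\zeta_p(w)$ is concave. For non-empty $P(p)$, the constraint matrix alone determines which ends of $J(p)$ are infinite, and the slopes of $h$ at these ends. If $h$ tends to $-\infty$ at an infinite end, then $S_2=\emptyset$. Otherwise, $h$ is non-decreasing towards every infinite end. A point of the graph is then optimal exactly when its value is at most the value at each finite end.

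The points of the graph at the finite ends are those of $F_2\cap O(w)$ and $F_2\cap O(-w)$. Thus $S_2$ arises from explicit sets by a bounded number of intersections and projections of single coordinates. □

**Theorem 7** *In the cases of Lemma 6, Unbounded-KLP($\nu$) is in $\Sigma^p_{k-j}$ if $k>j$, and in P if $k=j$.*

*Proof* Write $F_j=P_1\cup\dots\cup P_m$. If $k=j$, we solve one linear program for each $P_i$.

Let $k>j$. By (1), the set $S_j$ has a $\Pi_1$ formula. We claim that it also has a $\Sigma_1$ formula of polynomial size. Fix the variables above level $j$, and write the corresponding section of $P_i$ as $Gu\le h$. The matrix $G$ is constant, and $h$ is affine in the fixed variables. A point $x\in F_j$ belongs to $S_j$ exactly when, for every $i$, one of the following holds:

- the program $\min\{\varepsilon:Gu-\varepsilon\mathbf 1\le h,\ \varepsilon\ge0\}$ has an optimal solution with $\varepsilon>0$, so that the section is empty;
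- the objective of level $j$ attains a minimum on the section, and this minimum is at least $f_j^\top x$.

In both programs, optimality is expressed by primal feasibility, dual feasibility and complementarity. Each complementarity condition is a disjunction of two linear equations. This proves the claim.

Consequently, $F_{j+1}$ has both a $\Sigma_1$ and a $\Pi_1$ formula. If $k=j+1$, then (3) is a $\Sigma_1$ sentence. Otherwise, use the $\Pi_1$ formula for the first occurrence of $F_{j+1}$ in (1), and the $\Sigma_1$ formula for the second. This gives a $\Pi_1$ formula for $F_{j+2}$, and hence a $\Pi_{k-j-1}$ formula for $F_k$. In both cases, (F1) applies to (3). □

### 3.2 A Game with One Variable per Player

Our reductions start from the following problem, which is $\Sigma^p_q$-complete [16].

**$q$-Alternating Quantified Satisfiability:**
INSTANCE: A Boolean formula $\psi$ in blocks of variables $u_1,\dots,u_q\in\{0,1\}^n$.
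QUESTION: Is $\exists u_1\forall u_2\exists u_3\cdots\ \psi(u_1,\dots,u_q)$ true?

A *circuit* with real inputs $\xi=(\xi_1,\dots,\xi_q)$ is a sequence of gates

$$\gamma_i=\max\{\alpha_i,\beta_i\},\qquad i=1,\dots,s,$$

with output $\gamma_s$. Here $\alpha_i$ and $\beta_i$ are affine in $\xi$ and $\gamma_1,\dots,\gamma_{i-1}$. Their coefficients, including the constant term, lie in $\frac12\mathbb Z$, and the absolute values of the coefficients of each function sum to at most an absolute constant $K\ge2$. Minima and sums can be expressed by such gates. We write $\gamma^*(\xi)$ for the vector of gate values, and $[t]=\min\{1,\max\{0,t\}\}$.

**Lemma 8** *From a quantified formula as above, one can compute in polynomial time a circuit whose output is a function $g:[0,1]^q\to[0,1]$ such that*

$$V=\min_{\xi_1}\max_{\xi_2}\min_{\xi_3}\cdots\ g(\xi)$$

*equals $0$ if the formula is true and $1$ if it is false.*

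*Proof* For $t\in[0,1]$, put $t_1=t$ and $t_{h+1}=\min\{3t_h,\,3-3t_h,\,1\}$. Define

$$b(t)=\big([9t_h-4]\big)_{h=1}^n,\qquad e(t)=\Big[\max_{h\le n}\min\{9t_h-3,\ 6-9t_h\}\Big].$$

These functions have two properties.

1. If $e(t)<1$, then no $t_h$ lies in $[\frac49,\frac59]$, so $b(t)$ is binary.
2. Every binary vector equals $b(t)$ for some $t$ with $e(t)=0$. Indeed, the recursion maps each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. Choosing $t_n,\dots,t_1$ backwards, we can place every $t_h$ in a prescribed one of these intervals.

Extend $\psi$ to $[0,1]$-valued arguments by reading conjunction, disjunction and negation as $\min$, $\max$ and $t\mapsto1-t$. Put $g_{q+1}=1-\psi(b(\xi_1),\dots,b(\xi_q))$, and

$$
g_i=\begin{cases}\max\{g_{i+1},\,e(\xi_i)\}& i\text{ odd},\\ \min\{g_{i+1},\,1-e(\xi_i)\}& i\text{ even}.\end{cases}
$$

Let $g=g_1$. Let $W_i(\xi_1,\dots,\xi_{i-1})$ be the result of optimising $g_i$ alternately over $\xi_i,\dots,\xi_q$, with $W_{q+1}=g_{q+1}$. The operation defining $g_i$ is non-decreasing in $g_{i+1}$ and does not otherwise involve later moves. Hence

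$$
W_i=\begin{cases}\min_{\xi_i}\max\{W_{i+1},\,e(\xi_i)\}& i\text{ odd},\\ \max_{\xi_i}\min\{W_{i+1},\,1-e(\xi_i)\}& i\text{ even}.\end{cases}
$$

We claim that, whenever $b(\xi_1),\dots,b(\xi_{i-1})$ are binary, $W_i$ is one minus the truth value of the remaining quantified formula. This is clear for $i=q+1$. For the induction step, a move with $e(\xi_i)=1$ gives the mover the worst possible value. By property 1, any other move selects a binary block, and its penalty cannot help the mover. By property 2, every block can be selected without penalty. The claim follows, and $V=W_1$. □

The next lemma converts the value of this game into unboundedness without giving any player a second variable. The second player is offered a half-line of moves with payoff $\frac12$.

**Lemma 9** *Let $q\ge2$. Allow $\xi_2\in[0,\infty)$, put $\tau=\max\{0,\xi_2-1\}$, and replace the payoff $g$ by*

$$\hat g(\xi)=\max\Big\{g(\xi_1,\min\{\xi_2,1\},\xi_3,\dots,\xi_q)-\tau,\ \min\{\tfrac12,\tau\}\Big\}.$$

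*If $V=0$, there is a first move after which every $\xi_2\ge2$ is optimal for the second player. If $V=1$, then after any first move, all optimal second moves lie in $[0,1]$.*

*Proof* Let $W(\xi_1,\xi_2)$ be the value of the original game after two moves. By monotonicity, the corresponding value of the new game is

$$\max\big\{W(\xi_1,\min\{\xi_2,1\})-\tau,\ \min\{\tfrac12,\tau\}\big\}.$$

If $V=0$, choose $\xi_1$ with $W(\xi_1,\cdot)=0$. The value is then $\min\{\frac12,\tau\}$, which is maximal for all $\xi_2\ge2$. If $V=1$, then for every $\xi_1$ the value $1$ is attained on $[0,1]$, whereas the value is below $1$ for $\tau>0$. □

The function $\hat g$ is computed by a circuit, takes values in $[0,1]$, and equals $\frac12$ for $\xi_2\ge2$. By continuity, all minima and maxima in both games are attained.

To evaluate a circuit with linear constraints, let $R(\xi)$ be the set of vectors $\gamma$ satisfying $\gamma_i\ge\alpha_i$ and $\gamma_i\ge\beta_i$ for all $i$. Define

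$$r(\gamma)=\max_i\min\{\gamma_i-\alpha_i,\ \gamma_i-\beta_i\},\qquad \omega(\gamma)=\sum_{i=1}^s(4K+1)^{s-i}\gamma_i .$$

**Lemma 10** *Let $\gamma\in R(\xi)$ and $\delta=\gamma-\gamma^*(\xi)$. Then*

*(a) $\|\delta\|_\infty\le K^s\,r(\gamma)$;*

*(b) $\omega(\gamma)-\omega(\gamma^*(\xi))\ge\frac12\|\delta\|_1$.*

*Proof* (a) We have $|\delta_i|\le r(\gamma)+K\max_{h<i}|\delta_h|$. Induction gives $|\delta_i|\le(1+K+\dots+K^{i-1})\,r(\gamma)\le K^sr(\gamma)$.

(b) Put $M=4K+1$ and $E=\sum_iM^{s-i}|\delta_i|$. Since $\gamma\in R(\xi)$, the negative part of $\delta_i$ satisfies $\delta_i^-\le K\sum_{h<i}|\delta_h|$. Therefore

$$\sum_iM^{s-i}\delta_i^-\le \frac{K}{M-1}E=\frac E4 .$$

It follows that $\omega(\delta)=E-2\sum_iM^{s-i}\delta_i^-\ge E/2\ge\|\delta\|_1/2$. □

**Conventions for the reductions.** The move $\xi_i$ is owned by level $k+1-i$, whose constraints restrict it to its interval. Level $j$ owns the gates and imposes $\gamma\in R(\xi)$. An unused level has a zero objective and one variable fixed to zero. We write

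$$\lambda=\gamma_s\ \text{ if } q \text{ is odd},\qquad \lambda=1-\gamma_s\ \text{ if } q \text{ is even}$$

for the loss of the last player, and $N$ for the least power of two with $N\ge4K^s$.

Level $j$ may have any number of variables. It can therefore produce $\omega(\gamma)$ by Horner's rule, and $N$ times an affine function by repeated doubling, using auxiliary variables and equations. After constant denominators are cleared, all data below are integers of polynomial magnitude. Hence every hardness result is strong.

We also use backward induction in the following form. Suppose that, for all admissible $\xi_1,\dots,\xi_i$, the levels below the owner of $\xi_i$ have an optimal reaction. Suppose also that an affine function $\pi$ of their variables equals $G(\xi_1,\dots,\xi_i)$ on every such reaction. Let the owner of $\xi_i$ minimise $\pi$ if $i$ is odd, and maximise it if $i$ is even. If the optimum of $G$ over $\xi_i$ is attained, then (1) shows that this level uses exactly the optimal moves, and $\pi$ equals the optimal value on all its optimal solutions. The argument can then be repeated one level higher. We say that these levels *play the game with payoff $\pi$*.

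### 3.3 Linear Multilevel Optimization

In the first reduction, level $j$ only evaluates the circuit.

**Theorem 11** *Let $j<k$. Except in case (E1), the linear problem Unbounded-KLP($\nu$) without linking constraints is strongly $\Sigma^p_{k-j}$-hard.*

*Proof* Put $q=k-j$. If level $j$ minimises $\omega(\gamma)$, its unique optimal gate vector is $\gamma^*(\xi)$, by Lemma 10(b).

*Case $q\ge2$.* Use the circuit for $\hat g$, and let level $j$ minimise $\omega$. Levels $j+1,\dots,k-1$ play the game with payoff $\gamma_s$, and the leader minimises $-\xi_2$. By Lemma 9, the instance is unbounded if and only if $V=0$.

*Case $q=1$ and $j\ge2$.* Use the circuit for $g$, and give level $j$ an additional variable $y\ge0$. Level 1 owns $z$ and maximises it subject to $z\le y$ and $z\le\gamma_s$. Level $j$ minimises $4\omega(\gamma)+z$. By Lemma 10(b),

$$4\omega(\gamma)+\min\{y,\gamma_s\}\ \ge\ 4\omega(\gamma^*)+\|\gamma-\gamma^*\|_1+\min\{y,g(\xi_1)\}.$$

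The value $4\omega(\gamma^*)$ is attained at $\gamma=\gamma^*$ and $y=0$. The optimal solutions of level $j$ are thus exactly those with $\gamma=\gamma^*$ and $\min\{y,g(\xi_1)\}=0$. If the leader minimises $-y$, the instance is unbounded if and only if $g$ has a zero, that is, $V=0$.

*Case $k=2$, $j=1$ and $\nu_2\ge2$.* Use the circuit for $g$. Let the follower minimise $\omega$ and the leader minimise $\gamma_s$, so that the optimal value is $V$. We now homogenise: give the leader a variable $\theta\ge1$, multiply all right-hand sides by $\theta$, and subtract $\theta$ from the leader's objective. For fixed $\theta$, all the sets in (1) are scaled by $\theta$, so the optimal value is $\theta(V-1)$. The instance is unbounded if and only if $V=0$. □

When there is enough room below level $j$, three variables can detect an error in any of the gates. Level $j$ can then evaluate the circuit and also make a move.

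**Theorem 12** *Let $j\ge3$. Except in case (E2), the linear problem Unbounded-KLP($\nu$) without linking constraints is strongly $\Sigma^p_{k-j+1}$-hard.*

*Proof* Put $q=k-j+1$. Use the circuit for $\hat g$ if $q\ge2$, and that for $g$ if $q=1$. Level $j$ owns $\xi_q$ and $\gamma$, and also imposes $0\le\gamma_s\le1$. For $i=1,\dots,s$, define

$$T_i=\{2,\ N(\gamma_i-\alpha_i),\ N(\gamma_i-\beta_i)\},\qquad \mu_i=\min T_i\in[0,2],\qquad \ell_i(w)=4iw-2i^2 .$$

Introduce variables $w,z_1,z_2$ with the constraints

$$1\le w\le s,\qquad z_1\ge\ell_i(w)\quad\forall i,\qquad z_2\ge\ell_i(w)-t\quad\forall i,\ \forall t\in T_i .$$

Each constraint is assigned to the level that owns its variable $w$, $z_1$ or $z_2$, respectively. As we are not in case (E2), at least one of the following arrangements fits the profile.

- If $\nu_1\ge2$: level 1 owns $z_1,z_2$ and minimises $z_1+z_2$; level 2 owns $w$ and maximises $z_1-z_2$.
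- If $\nu_2\ge2$: level 1 owns and minimises $z_1$; level 2 owns $w,z_2$ and maximises $z_1-z_2$.
- If $j\ge4$: level 1 owns and minimises $z_1$; level 2 owns and minimises $z_2$; level 3 owns $w$ and maximises $z_1-z_2$.

No constraint is linking. In each arrangement, an optimal reaction has

$$z_1=\max_i\ell_i(w),\qquad z_2=\max_i(\ell_i(w)-\mu_i),$$

and $w$ maximises the difference. Considering an index at which the first maximum is attained shows that $z_1-z_2\le\max_i\mu_i$. At $w=i$, we have $\ell_i(i)-\ell_h(i)=2(i-h)^2\ge2$ for $h\ne i$. Both maxima are then attained at $i$, and $z_1-z_2=\mu_i$. Hence optimal reactions exist, and all of them satisfy

$$z_1-z_2=\Phi:=\min\{2,\ N r(\gamma)\}.$$

Let level $j$ minimise $\lambda+z_1-z_2$. Fix $\xi$, and let $\lambda^*$ be the loss at $\gamma^*(\xi)$, where $\Phi=0$. Any other feasible gate vector has $\Phi>0$, by Lemma 10(a). If $\Phi=2$, its objective value is at least $2>\lambda^*$. If $0<\Phi<2$, Lemma 10(a) gives $|\lambda-\lambda^*|\le\Phi/4$, so its objective value again exceeds $\lambda^*$. Level $j$ therefore evaluates the circuit exactly and uses exactly the optimal last moves.

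If $q\ge2$, levels $j+1,\dots,k-1$ play the game with payoff $\gamma_s$, and the leader minimises $-\xi_2$. Lemma 9 completes the reduction. If $q=1$, level $j$ is the leader and its optimal value is $V$. We then homogenise as in Theorem 11. □

Linking constraints remove both linear exceptions.

**Theorem 13** *With linking constraints allowed, the linear problem Unbounded-KLP($\nu$) is strongly NP-hard in case (E1), and strongly $\Sigma^p_{k-2}$-hard in case (E2).*

*Proof* In both cases, we use the circuit for $g$ and give level $j$ a free variable $\eta$. It appears only in the leader's objective, which is to minimise $\eta$. The instance is then unbounded exactly when it is feasible.

*Case (E1).* Take $q=1$. The follower minimises $\omega$, and the leader imposes $\gamma_s\le0$. The instance is feasible if and only if $V=0$.

*Case (E2).* Take $q=k-2$. Level 3 owns $\xi_q$ and $\gamma$, and imposes $0\le\gamma_s\le1$. Define sets of non-negative affine functions by

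$$T_1=\{2\lambda\},\qquad T_{i+1}=\{N(\gamma_i-\alpha_i),\ N(\gamma_i-\beta_i)\}\quad(i=1,\dots,s).$$

Level 2 owns $w\in[0,s+1]$. Level 1 owns $z$ and minimises it subject to

$$z\ge(2h+\tfrac12)w-h(h+\tfrac12),\qquad h=0,\tfrac12,1,\dots,s+\tfrac12 .$$

Thus $z$ is the piecewise linear interpolant of $w^2$ at the multiples of $\frac12$. Level 2 maximises $w$ subject to the linking constraints

$$
\begin{aligned}
z&\ge(2h+1)w-h(h+1),&&h=0,1,\dots,s,\\
z&\ge2iw-i^2+1-t,&&i=1,\dots,s+1,\ \ t\in T_i .
\end{aligned}
$$

The first family holds exactly when $w$ is an integer, because the interpolant lies strictly below the chord over each interval $(h,h+1)$. For integer $w$, the second family reads $(w-i)^2\ge1-t$. Level 2 therefore returns the largest $i$ with $\min T_i\ge1$, or $0$ if there is none.

Let level 3 minimise $w$. For fixed earlier moves, let $\bar\lambda\in[0,1]$ be the minimum of the exact loss over $\xi_q$. Exact gates always achieve $w\le1$, and they achieve $w=0$ if $\bar\lambda<\frac12$. Conversely, $w=0$ implies $\lambda<\frac12$ and $r(\gamma)<1/N$. By Lemma 10(a), this gives $\bar\lambda<\frac34$. Hence the optimal $w$ belongs to $\{0,1\}$ and differs from $\bar\lambda$ by at most $\frac34$.

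Put $\pi=w$ if $q$ is odd and $\pi=1-w$ if $q$ is even. The game with payoff $\pi$ takes only the values $0$ and $1$, so all its optima are attained. Its value is within $\frac34$ of $V\in\{0,1\}$, and therefore equals $V$.

Levels $4,\dots,k-1$ play this game. The leader imposes $\pi\le0$ and minimises $\eta$; if $k=3$, this objective replaces the minimisation of $w$. The instance is feasible if and only if $V=0$. □

### 3.4 Mixed-binary Multilevel Optimization

**Theorem 14** *The mixed-binary problem Unbounded-KLP($\nu$) is strongly $\Sigma^p_{k-j+1}$-hard. Except in case (E3), this holds without linking constraints. Only level $j$ needs binary variables.*

*Proof* Put $q=k-j+1$. If $q=1$, the leader minimises a free variable subject to a 0-1 formulation of a 3-SAT instance.

Let $q\ge2$. For inputs in $[0,2]$, induction over the gates shows that all exact values of $\alpha_i$, $\beta_i$ and $\gamma_i$ have absolute value at most $2K^s$. Level $j$ can therefore enforce exact evaluation by adding

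$$\gamma_i-\alpha_i\le Nv_i,\qquad\gamma_i-\beta_i\le N(1-v_i),\qquad v_i\in\{0,1\}.$$

Level $j$ also owns the last move $\xi_q$.

In case (E3), use the circuit for $g$ and let the follower minimise $\lambda$. The leader imposes the linking constraint $\gamma_s\le0$ and minimises a free variable of the follower. The instance is unbounded if and only if $V=0$.

In all other cases, use the circuit for $\hat g$. Its second input is unbounded, so we replace it by a variable $y$ of level $j$ satisfying $0\le y\le2$ and $y\le\xi_2$. We want level $j$ to minimise

$$\lambda+N\big(\min\{\xi_2,2\}-y\big).\tag{4}$$

If $q\ge3$, then $\xi_2$ is a parameter for level $j$, and (4) differs by a constant from the affine function $\lambda+N(2-y)$. If $q=2$, then $j\ge2$. Level 1 can then supply the second term of (4) by maximising a variable $z$ subject to $z\le N(\xi_2-y)$ and $z\le N(2-y)$. Neither construction uses a linking constraint.

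The output of the circuit is $K^s$-Lipschitz in each input, and $N>K^s$. For fixed moves, the unique minimiser of (4) is therefore $y=\min\{\xi_2,2\}$. Since $\hat g$ is constant for $\xi_2\ge2$, this choice gives $\gamma_s=\hat g(\xi)$. Hence level $j$ uses exactly the optimal last moves.

Levels $j+1,\dots,k-1$ play the game with payoff $\gamma_s$, and the leader minimises $-\xi_2$. By Lemma 9, the instance is unbounded if and only if $V=0$. □

*Proof of Theorem 1* Profiles with only finite entries are covered by Theorem 5. The other cases are as follows.

- *Linear problems with $j\le2$.* Theorem 7 gives membership, and Theorem 11 gives hardness when $q\ge1$ outside (E1). Case (E1) is settled by Theorem 13 with linking constraints, and by Corollary 3(b) without them.
- *Linear problems with $j\ge3$.* Theorem 5 gives membership, and Theorem 12 gives hardness outside (E2). Case (E2) is settled by Theorem 13 with linking constraints, and by Theorems 7 and 11 without them.
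- *Mixed-binary problems.* Theorems 5 and 14 apply, except in case (E3) without linking constraints, which is Corollary 3(a). □

## 4 Conclusion

We determined the complexity of deciding unboundedness of optimistic linear and mixed-binary problems for every fixed number of levels and every profile. Table 1 summarises the results. For $k\ge3$, the dimensions of the levels above $j$ have no influence on the complexity class: one variable per level is already as hard as arbitrarily many.

**Table 1** Complexity of deciding unboundedness when $j$ is the lowest level of unrestricted dimension. The problem is strongly complete for each listed class other than $\Sigma^p_0=\mathrm P$, for which we claim membership.

| | Linking constraints allowed | Linking constraints forbidden |
|---|---|---|
| Linear, $j\le2$ | $\Sigma^p_{k-j}$ | The same, but P if $k=2$ and $\nu_2=1$ |
| Linear, $j\ge3$ | $\Sigma^p_{k-j+1}$ | The same, but $\Sigma^p_{k-3}$ if $j=3$ and $\nu_1=\nu_2=1$ |
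| Mixed-binary | $\Sigma^p_{k-j+1}$ | The same, but NP if $k=2$ and $j=1$ |

Theorem 2 also has a practical consequence. For a mixed-integer bilevel problem without linking constraints, unboundedness can be checked by one mixed-integer feasibility test and one continuous bilevel problem. The latter can be handled by the algorithms of [1].

Our hardness results carry over to general integer variables, but we proved an upper bound for such variables only for bilevel problems without linking constraints. Classifying profiles for general integer variables, for the pessimistic convention, or under additional bounds on the numbers of constraints would be natural next steps.
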